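# On the Asymptotic Behavior of Adaptive Testing with Gradient Descent: A Short Proof and the Condition It Needs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive Testing with Gradient Descent (AT-GD) allocates software tests one at a time to reduce the variance of a reliability estimator. Lv, Yin, and Cai stated that the difference between its variance and that of the optimal allocation tends to zero. This study gives a deterministic proof of a few lines. The proof needs one condition: no subdomain that contributes to the variance is left forever with an estimated failure rate of 0 or 1. The condition is also necessary. The published algorithm satisfies it whenever its initial tests pass, but can violate it otherwise, and a one-line amendment makes it hold on every run. If, in addition, the estimates are consistent and the optimal variance is nonzero, one linear inequality shows that the test proportions become optimal and that the ratio of the two variances tends to one.

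**Index Terms**—Adaptive testing, Neyman allocation, software reliability, testing strategy

## 1 Introduction

Tests of mission-critical software are expensive, so a reliability assessment should gain as much precision as it can from each one. When the input domain is partitioned, the best division of the budget depends on the failure rates of the subdomains, which the tester does not know. An adaptive strategy estimates these rates while it allocates the tests.

Lv, Yin, and Cai [1] proposed such a strategy, AT-GD, which always tests the subdomain where the estimated variance falls most steeply. Their main theorem states that the variance of AT-GD minus that of the Optimal Allocation (OA) tends to zero. Their proof, modeled on Rekab [2], takes each pair of subdomains and returns to the last time each was selected. It then bounds the ratio of their test counts from both sides and applies the strong law of large numbers.

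Two remarks remove most of this work. First, the theorem does not depend on the ratios. It is enough that no subdomain contributing to the variance is abandoned, and a fixed positive priority cannot lose forever to a priority that tends to zero. Second, the ratios can be found without treating pairs. Summing the selection rule over the subdomains shows that a subdomain is tested only when it holds at most its estimated share of the tests. Since the shares add up to one, this upper bound is all that is needed.

The first remark also reveals an exception, because a priority that is exactly zero can lose forever. This happens to the published algorithm with positive probability, so the theorem of [1] is false without a further condition. Theorem 1 below proves its conclusion on exactly those runs where it is true, which include every run whose estimates stay strictly between 0 and 1. On the same runs, Theorem 2 recovers the optimal ratios and sharpens the variance difference to $o(1/t)$ after $t$ tests, provided that the estimates are consistent and the OA variance is nonzero.

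Section 2 sets up the model, and Section 3 describes AT-GD and states the results. Section 4 compares the proofs, Section 5 credits related work, and Section 6 concludes. The appendices contain the complete proofs.

## 2 Problem Formulation

### 2.1 Assumptions

The model is that of [1].

1. The software is not modified during the assessment. Its inputs are partitioned into subdomains $D_1,\dots,D_m$, used in operation with known probabilities $p_1,\dots,p_m$.
2. The $j$th test from $D_i$ has outcome $z_{ij}=1$ if it fails and $z_{ij}=0$ if it passes. The outcomes are independent, with $\Pr\{z_{ij}=1\}=\theta_i\in[0,1]$. They are regarded as defined for all $j\ge1$, whether or not the test is executed.
3. Any subdomain may be tested at any step. After $t$ tests, $D_i$ has received $n_i^t$ of them, so $\sum_i n_i^t=t$.

A *run* is one realization of all outcomes and all tie-breaking choices, with testing continued indefinitely.

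### 2.2 Optimal Allocation Solution

The reliability is $R=1-\sum_i p_i\theta_i$, and it is estimated by $R_E=1-\sum_i p_i\hat\theta_i$. Write

$$a_i=p_i\sqrt{\theta_i(1-\theta_i)},\qquad A=\sum_{i=1}^m a_i .$$

If the counts $n_i$ are fixed and each $\hat\theta_i$ is a sample mean, then $R_E$ has variance $\sum_i a_i^2/n_i$, where terms with $a_i=0$ are read as zero. By the Cauchy–Schwarz inequality, the minimum over real allocations with total $t$ is

$$Var(Optimal,t)=\frac{A^2}{t}. \tag{1}$$

For $A>0$ it is attained at $n_i=ta_i/A$, the allocation of Neyman [3].

## 3 Adaptive Solution with Gradient Descent

### 3.1 Test Case Selection Scheme

Let $\hat\theta_i(n)\in[0,1]$ be an estimate computed from the first $n$ outcomes in $D_i$. The *weight* of $D_i$ at time $t$ is the resulting estimate of $a_i$:

$$s_i^t=p_i\sqrt{\hat\theta_i(n_i^t)\bigl(1-\hat\theta_i(n_i^t)\bigr)}\le 1 .$$

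AT-GD begins with one *initial test* in each subdomain, so $n_i^m=1$. At each time $t\ge m$ it gives the next test to a subdomain with the largest estimated negative gradient $(s_i^t/n_i^t)^2$. Thus, whenever $D_k$ is selected at time $t$,

$$\frac{s_i^t}{n_i^t}\le\frac{s_k^t}{n_k^t}\qquad\text{for all } i. \tag{2}$$

Ties may be broken in any way. As in [1, Appendix B], the variance incurred by AT-GD is

$$Var(GAT,t)=\sum_{i=1}^m\frac{a_i^2}{n_i^t}. \tag{3}$$

### 3.2 Parameter Estimation

Let $F=z_{i1}+\dots+z_{in}$. The algorithm in [1, Section 3.2.4] uses

$$\hat\theta_i(n)=\begin{cases}1/(n+1)&\text{if }F=0,\\ F/n&\text{otherwise.}\end{cases} \tag{4}$$

This estimate is never 0, but it equals 1 as long as every test in $D_i$ has failed. The weight is then zero, and the subdomain may never be revisited.

**Definition.** A subdomain $D_i$ is *locked* on a run if $a_i>0$ and, from some time on, it receives no test and its estimate is 0 or 1.

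**Observation 1.** *Let $m\ge2$ and let all $a_i$ be positive. With estimator (4), almost surely, some subdomain is locked if and only if some initial test fails. With the unbiased estimator $F/n$, some subdomain is locked almost surely.*

**Explanation.** See Appendix A.

For example, take $m=2$ and $p_i=\theta_i=1/2$, and use (4). With probability $1/4$, the initial test fails in $D_1$ and passes in $D_2$. Then $n_1^t=1$ forever, so $Var(GAT,t)\ge1/16$, whereas $Var(Optimal,t)=1/(4t)$.

The remedy is to treat the two extremes alike:

$$\hat\theta_i(n)=\begin{cases}1/(n+1)&\text{if }F=0,\\ n/(n+1)&\text{if }F=n,\\ F/n&\text{otherwise.}\end{cases} \tag{5}$$

This estimate always lies in $(0,1)$. It coincides with (4) throughout any run whose initial tests pass.

### 3.3 Asymptotic Analysis

The first result is the theorem of [1], with its exact range of validity.

**Theorem 1.** *For any estimator with values in $[0,1]$ and any run of AT-GD,*

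$$\lim_{t\to\infty}\bigl(Var(GAT,t)-Var(Optimal,t)\bigr)=0 \tag{6}$$

*holds if and only if no subdomain is locked. In particular, it holds if all estimates stay in $(0,1)$.*

**Proof.** See Appendix B. □

Limit (6) alone does not distinguish AT-GD from uniform allocation, whose variance also tends to zero. The stronger property derived within the proof in [1] is $n_i^t/n_j^t\to a_i/a_j$ for $a_j>0$. It is contained in the next result.

**Theorem 2.** *Let $A>0$. On any run where no subdomain is locked and $\lim_{n\to\infty}\hat\theta_i(n)=\theta_i$ for every $i$,*

$$\frac{n_i^t}{t}\to\frac{a_i}{A}\quad\text{for every } i,\qquad\text{and}\qquad \frac{Var(GAT,t)}{Var(Optimal,t)}\to1. \tag{7}$$

**Proof.** See Appendix B. □

**Corollary 1.** *With estimator (5), for any profile and any failure rates, (6) holds on every run, (7) holds almost surely if $A>0$, and $E[(R_E-R)^2]\to0$. The same is true with estimator (4) conditionally on all initial tests passing, provided that this event has positive probability.*

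**Proof.** See Appendix B. □

The statement on mean squared error shows that, in these two cases, (6) also holds when $Var(GAT,t)$ is read as the variance of $R_E$ over repeated assessments.

## 4 Comparison with the Original Proof

### 4.1 Ingredients

Table 1 lists what each proof uses.

**TABLE 1. Ingredients of the Proofs**

| Ingredient | Proof in [1] | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Divergence of the relevant counts | Asserted | Proved | From the proof of Theorem 1 |
| Convergence of the estimates | Used | Not used | Used |
| Upper bound on counts | For each pair, with nested square roots | None | One linear inequality |
| Lower bound on counts | A second estimate for each pair | None | By subtraction |
| Stated variance difference | $o(1)$ | $o(1)$ | $o(1/t)$ |

The proof in [1] takes $n_i^t\to\infty$ for granted, and any completed version must justify that step. The proof of Theorem 1 consists of this justification alone, so all the later steps are dispensed with. No strength is lost, since no subdomain is locked on a run where all counts diverge.

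### 4.2 Scope

Under the assumptions of Observation 1, the published algorithm satisfies (6) with probability exactly $\prod_i(1-\theta_i)$. The exception is therefore rare for reliable software. In the simulation of [1], with ten failure rates of at most $10^{-5}$, its probability is at most $10^{-4}$ per trial.

The ratio in (7) concerns the quantity (3), which is the one analyzed in [1]. No rate is claimed here for the mean squared error of $R_E$.

## 5 Related Work

The proof in [1] is the only earlier proof for AT-GD known to the present author. The devices used here have precedents in three areas.

First, this study is related to sequential stratified sampling. Morikawa, Pervin, and Kim [4] prove the analogue of (7) for a randomized rule based on posterior draws, assuming positive variances. They begin by arguing that a neglected stratum must eventually outrank strata whose priorities vanish. The proof of Theorem 1 is a deterministic form of this familiar argument. For the proportions they use a chi-square Lyapunov function and a Robbins–Siegmund argument, neither of which is needed here. They also report that plug-in greedy rules can perform badly after small pilot samples.

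Second, it is related to the tracking of estimated proportions. Étoré and Jourdain [5] study a batch algorithm that forces a draw from every stratum in every batch. In proving their Proposition 2.2, they bound each proportion from above and then use the fact that the proportions sum to one. This is the closest precedent for the proof of Theorem 2, which ends in the same way. Their upper bound comes from a case analysis of a sorted allocation, with strata of zero variance handled separately, whereas here it comes from summing (2). Garivier and Kaufmann [6] analyze tracking rules for bandits, also with forced exploration.

Third, it is related to apportionment. With constant weights, rule (2) is Adams's divisor method, which never exceeds the upper quota [7]. Inequality (B.2) below is the classical reason for that property, applied to weights that change over time. A similar link, to the Huntington–Hill method, is noted in [4].

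The contribution of this study is to reduce the theorem of [1] to these elementary steps and to determine when it holds. None of the cited results is used in the proofs.

## 6 Conclusions and Future Work

The asymptotic behavior of AT-GD follows from two uses of its selection rule. Letting the selected count grow shows that the variance difference vanishes exactly when no subdomain is locked. Summing the rule then gives the optimal proportions, provided that the estimates are consistent and $A>0$. Estimator (5) excludes locking altogether.

Future work could examine whether the same inequality gives useful guarantees for small budgets, where few failures are observed and the estimates are far from their limits.

## Appendix A

**Explanation of Observation 1.** All $p_i$ are positive and all $\theta_i$ lie in $(0,1)$. Under (4), a weight is positive exactly when its subdomain has shown a pass. Under $F/n$, it is positive exactly when its subdomain has shown both a pass and a failure. In both cases a positive weight stays positive. Hence no subdomain is locked under (4) if all initial tests pass.

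In the remaining cases, some weight is zero at time $m$. Almost surely every sequence $z_{i1},z_{i2},\dots$ contains both outcomes. Since some subdomain is tested infinitely often, there is a first time $t\ge m$ at which some weight is positive.

At that time another weight is still zero. For $t=m$ this is the case assumption, and for $t>m$ it holds because $m\ge2$ and a test changes only one weight. By (2), the subdomain with zero weight is never selected again, so it is locked. □

## Appendix B

**Proof of Theorem 1.** Some subdomain $D_k$ is selected infinitely often. Along the times at which it is selected, (2) gives

$$\frac{s_i^t}{n_i^t}\le\frac{1}{n_k^t}\to0\qquad\text{for every } i.$$

If $n_i^t$ is bounded, the left side is eventually constant, so that constant is zero. Then either $a_i=0$ or $D_i$ is locked. Hence, when no subdomain is locked, every $i$ satisfies

$$n_i^t\to\infty\qquad\text{or}\qquad s_i^t=a_i=0\ \text{ for all large } t. \tag{B.1}$$

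In both cases $a_i^2/n_i^t\to0$. Since $A^2/t\to0$ as well, (6) follows.

Conversely, if $D_i$ is locked, its term in (3) is eventually a positive constant, and (6) fails. □

**Proof of Theorem 2.** By (B.1) and the convergence of the estimates, $s_i^t\to a_i$ for every $i$. Let $w_i^t=s_i^t/\sum_j s_j^t$, taken to be 1 if the denominator is zero. Then $w_i^t\to w_i:=a_i/A$.

When $D_k$ is selected at time $t$, rule (2) says that $n_k^t s_i^t\le s_k^t n_i^t$ for all $i$. Summing over $i$ gives

$$n_k^t\le t\,w_k^t, \tag{B.2}$$

which is also true if all weights vanish. Each count starts at 1 and increases, by one, only when its subdomain is selected. Therefore

$$n_i^t\le 1+\max_{m\le u\le t}u\,w_i^u\le w_it+o(t).$$

The last step holds because, for each $\varepsilon>0$, there is a constant $C$ with $u\,w_i^u\le(w_i+\varepsilon)u+C$ for all $u$.

Since $\sum_j w_j=1$, these upper bounds also give $n_i^t=t-\sum_{j\ne i}n_j^t\ge w_it-o(t)$. Thus $n_i^t/t\to w_i$, and

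$$t\cdot Var(GAT,t)=\sum_{i:\,a_i>0}\frac{a_i^2}{n_i^t/t}\to\sum_{i:\,a_i>0}a_iA=A^2 .$$

Together with (1), this proves (7). □

**Proof of Corollary 1.** In both cases all estimates lie in $(0,1)$, so no subdomain is locked and Theorem 1 applies. Both estimators differ from $F/n$ by at most $1/(n+1)$. By the strong law of large numbers, $F/n\to\theta_i$ almost surely, and this remains true after conditioning on an event of positive probability. So Theorem 2 applies almost surely if $A>0$.

Finally, if $p_i>0$, then $s_i^t>0$ for all $t$, and (B.1) gives $n_i^t\to\infty$. Hence $R_E\to R$ almost surely. Since $|R_E-R|\le1$, bounded convergence yields $E[(R_E-R)^2]\to0$. □
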